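# A Short Proof of the Strengthened Test for Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolkowicz characterized optimality for a differentiable convex program by a multiplier relation on the cone of directions of constancy of one function $h$. This function is a nonnegative combination of the constraints that vanish on the feasible set. It must give positive weight to the nonaffine ones and be faithfully convex. We give a short proof of his theorem under the same hypotheses. Apart from the gradient inequality, the only result used is Motzkin's theorem on finite systems of linear inequalities. Under these hypotheses, the argument also shows that positive weights can be chosen so that the cone is the whole subspace along which those constraints are affine.

**Key Words.** Convex programming, faithful convexity, directions of constancy, Lagrange multipliers, theorems of the alternative.

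## 1. Introduction

Let $f, g^1,\dots,g^m: R^n\to R$ be differentiable convex functions. We study the *convex program*

$$\text{(P)}\qquad \inf\{f(x): g^k(x)\le 0,\ k\in\mathcal P=\{1,\dots,m\}\}.$$

The Kuhn–Tucker conditions can fail at a solution when there are *equality constraints*, that is, constraints that vanish at every feasible point. The tests of Refs. 1–2 remain valid in that case, because they impose the multiplier relation only along directions in which every equality constraint is constant. Wolkowicz (Ref. 3, Theorem 3.1) enlarged this set to the directions in which one weighted sum $h$ of the equality constraints is constant. The weights are nonnegative, and positive on nonaffine constraints. The sum must be *faithfully convex*: if it is affine on a nondegenerate segment, then it is affine on the line through that segment.

The only earlier proof of this theorem known to us is the original one. It identifies the closure of the cone of feasible directions by an approximation argument and then takes polars. It draws on the following results:

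- a general criterion for multiplier rules (Refs. 4–5);
- a decomposition of the cone of feasible directions, and the existence of a direction that preserves the equality constraints and decreases all other binding ones (Ref. 2);
- the coincidence of the cones of constancy and of nonincrease of the equality constraints (Ref. 6);
- the polar calculus of polyhedral cones.

The proof in Section 3 needs none of the first three items and no approximation argument. The last item is replaced by one application of Motzkin's theorem. We check that the cone of constancy of $h$ is a subspace on which the equality constraints are linear, and obtain Fritz John multipliers on that subspace. One inequality then proves both that the test is sufficient and that the multiplier of $f$ is nonzero.

The individual devices are known. The observation that constancy of $h$ makes its summands affine occurs inside the proof in Ref. 3. Rockafellar (Ref. 7) used faithful convexity to restrict a program to an affine set. Keeping affine or concave constraints as weak inequalities in Motzkin's theorem is a known refinement of the Fritz John argument (Ref. 8, Chapter 7; Ref. 9). We exclude a zero multiplier for $f$ by the usual Slater argument, applied to a single constraint. One could instead finish with a nonlinear multiplier theorem, such as Theorem 28.2 of Ref. 10, but no such theorem is needed. Our contribution is the direct proof that results from combining these devices.

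Section 4 applies the same argument to the choice of weights. It is not needed for the main theorem.

## 2. Preliminaries

We keep the notation of Ref. 3. The *feasible set* of (P) is the convex set $F$. For $x\in F$, put

$$\mathcal P(x)=\{k\in\mathcal P: g^k(x)=0\},\qquad \mathcal P^==\{k\in\mathcal P: g^k=0\text{ on }F\},$$

$$\mathcal P^<(x)=\mathcal P(x)\setminus\mathcal P^=.$$

The *cone of directions of constancy* of a function $h$ at $x$ is

$$D_h^=(x)=\{d: h(x+td)=h(x)\text{ for all sufficiently small }t>0\}.$$

Gradients are regarded as linear functionals. The *polar* $K^+$ of a set $K$ consists of the linear functionals that are nonnegative on $K$.

We use the gradient inequality for a differentiable convex function $g$,

$$\nabla g(x)(y-x)\le g(y)-g(x),$$

and the following form of Motzkin's theorem (see Ref. 8, Chapter 2).

**Theorem 2.1.** Let $S$ and $E$ be disjoint finite sets with $S\neq\varnothing$. Let $a^k$, $k\in S\cup E$, be linear functionals on a real vector space $D$. If no $d\in D$ satisfies

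$$a^kd<0\quad(k\in S),\qquad a^kd\le 0\quad(k\in E),$$

then $\sum_{k\in S\cup E}\lambda_ka^k=0$ on $D$ for some $\lambda_k\ge0$, with $\lambda_k>0$ for at least one $k\in S$.

The dimension of $D$ is immaterial, since the matrix form of the theorem can be applied to the finite-dimensional image of $D$ under $d\mapsto(a^kd)_k$.

## 3. Proof of the Strengthened Test

Call weights $\alpha_k\ge0$, $k\in\mathcal P^=$, *admissible* if $\alpha_k>0$ whenever $g^k$ is not affine. An empty sum is zero.

**Theorem 3.1** (Wolkowicz). Let the weights $\alpha_k$ be admissible, and let

$$h=\sum_{k\in\mathcal P^=}\alpha_kg^k$$

be faithfully convex. A point $x^*\in F$ solves (P) if and only if there are $\lambda_k\ge0$ such that

$$\nabla f(x^*)+\sum_{k\in\mathcal P(x^*)}\lambda_k\nabla g^k(x^*)\in\big(D_h^=(x^*)\big)^+.\tag{1}$$

**Proof.** After a translation and the subtraction of a constant from $f$, we have $x^*=0$ and $f(0)=0$. Write

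$$g^0=f,\qquad a^k=\nabla g^k(0),\qquad I=\{0\}\cup\mathcal P(0),\qquad D=D_h^=(0).$$

The gradient inequality gives $a^kx\le g^k(x)$ for all $x$ and all $k\in I$.

*Step 1.* We show that

$$D\text{ is a subspace},\qquad F\subset D,\qquad g^k=a^k\text{ on }D\text{ for }k\in\mathcal P^=.\tag{2}$$

Since $h$ vanishes on the convex set $F$, which contains $0$, we have $F\subset D$. If $d\in D$, faithful convexity gives $h(td)=0$ for all real $t$, and hence $\nabla h(0)d=0$. Thus $D$ is closed under scalar multiples. It is closed under sums because, for $d,e\in D$ and real $t$,

$$0=\nabla h(0)(td+te)\le h(td+te)\le\tfrac12h(2td)+\tfrac12h(2te)=0.$$

Finally, for $d\in D$,

$$\sum_{k\in\mathcal P^=}\alpha_k\,[\,g^k(d)-a^kd\,]=h(d)-\nabla h(0)d=0.$$

The brackets are nonnegative, so those with $\alpha_k>0$ vanish. The others vanish because their $g^k$ is affine. This proves (2).

*Step 2: Sufficiency.* Whenever $\lambda_k\ge0$ and $\sum_{k\in I}\lambda_ka^k\in D^+$, the inclusion $F\subset D$ gives

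$$0\le\sum_{k\in I}\lambda_ka^kx\le\lambda_0f(x)+\sum_{k\in\mathcal P(0)}\lambda_kg^k(x),\qquad\text{for all }x\in F.\tag{3}$$

Each term of the last sum is nonpositive. If (1) holds, then (3) holds with $\lambda_0=1$. Hence $f\ge0$ on $F$, and $0$ is optimal.

*Step 3: Necessity.* Let $0$ be optimal. Then no $d\in D$ satisfies

$$a^kd<0\quad(k\in I\setminus\mathcal P^=),\qquad a^kd\le0\quad(k\in\mathcal P^=).\tag{4}$$

Indeed, for such a $d$ and small $t>0$, the strict inequalities give $f(td)<0$ and $g^k(td)<0$ for $k\in\mathcal P^<(0)$. By (2), $g^k(td)=ta^kd\le0$ for $k\in\mathcal P^=$. The nonbinding constraints stay negative by continuity. So $td$ would be a feasible point better than $0$.

Theorem 2.1 now gives $\lambda_k\ge0$, not all zero on $I\setminus\mathcal P^=$, such that $\sum_{k\in I}\lambda_ka^k=0$ on $D$. In particular, (3) holds.

If $\lambda_0=0$, then $\lambda_j>0$ for some $j\in\mathcal P^<(0)$. Since $j\notin\mathcal P^=$, some $x\in F$ has $g^j(x)<0$. At this $x$ the right-hand side of (3) is negative, a contradiction. Hence $\lambda_0>0$, and division by $\lambda_0$ gives (1). □

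**Remark 3.1.** It is noted in Ref. 3 that the theorem holds in every locally convex Hausdorff space. The proof above covers this case unchanged, with Gâteaux gradients and with polars taken in the continuous dual. It uses continuity and differentiability only along lines, and Theorem 2.1 holds in any dimension. The variants under other hypotheses that are sketched in Remark 3.1 of Ref. 3 are not part of the theorem, and we do not consider them.

**Remark 3.2.** A linear result of the strength of Theorem 2.1 cannot be avoided. For linear data, $x^*=0$, and zero weights, Theorem 3.1 is exactly Farkas' lemma. Theorem 2.1 in turn is Farkas' lemma with one more variable $s$, applied to the implication

$$a^kd+s\le0\ \ (k\in S),\quad a^kd\le0\ \ (k\in E)\quad\Longrightarrow\quad s\le0.$$

**Example 3.1.** The equality constraints are linear on $D$, but they need not vanish there. This is why they are retained in (4). On $R^2$, let

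$$f(x)=x_1+x_2,\qquad g^1(x)=x_1^2+x_2,\qquad g^2(x)=-x_2.$$

Then $F=\{0\}$, $\mathcal P^==\{1,2\}$, and the Kuhn–Tucker conditions fail at $0$. Equal positive weights give $D=\{d:d_1=0\}$. Condition (1) then reads $\lambda_2=\lambda_1+1$, so an equality constraint must have a positive multiplier. Unequal admissible weights give only $D=\{0\}$.

## 4. Weights for the Strongest Conditions

The test is strongest when $D_h^=(x^*)$ is largest. Fix $x^*\in F$. For admissible weights $\beta=(\beta_k)$, let $h_\beta=\sum_{k\in\mathcal P^=}\beta_kg^k$, and define

$$V=\{d:\ t\mapsto g^k(x^*+td)\text{ is affine on }R\text{ for every }k\in\mathcal P^=\}.$$

Steps 2 and 3 use no property of $D$ except (2), so they can also be run on $V$. This gives an analogue of the familiar fact that the implicit equalities of a linear system have a vanishing combination with positive coefficients.

**Theorem 4.1.** Assume the hypotheses of Theorem 3.1. For every admissible $\beta$, the function $h_\beta$ is faithfully convex and

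$$D^=_{h_\beta}(x^*)=\{d\in V:\nabla h_\beta(x^*)d=0\}.\tag{5}$$

Moreover, there are strictly positive weights $\beta_k$ for which $D^=_{h_\beta}(x^*)=V$.

**Proof.** A finite sum of convex functions is affine on a segment or line exactly when every summand is, since equality in the summed convexity inequality forces equality in each term. So $h_\beta$ is affine on a segment or line exactly when all $g^k$, $k\in\mathcal P^=$, are. This condition does not depend on the admissible $\beta$, so $h_\beta$ inherits faithful convexity from $h$. Consequently, $d\in D^=_{h_\beta}(x^*)$ exactly when $t\mapsto h_\beta(x^*+td)$ is affine on $R$ with slope zero. This is (5).

Now use the normalization and notation of Section 3. By the gradient inequality,

$$V=\{d: g^k(td)\le ta^kd\text{ for all }t\in R,\ k\in\mathcal P^=\}.$$

This set is convex and closed under scalar multiples, so it is a subspace. Also, $F\subset D\subset V$, and $g^k=a^k$ on $V$ for $k\in\mathcal P^=$. Thus (2) holds with $V$ in place of $D$.

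For each $j\in\mathcal P^=$, the point $0$ minimizes $g^j$ on $F$. Step 3, applied to $V$ and the objective $g^j$, gives $\lambda_{jk}\ge0$ such that

$$a^j+\sum_{k\in\mathcal P(0)}\lambda_{jk}a^k=0\quad\text{on }V.\tag{6}$$

Since $g^j=0$ on $F$, inequality (3) gives $\sum_k\lambda_{jk}g^k\ge0$ on $F$. This forces $\lambda_{jk}=0$ for $k\in\mathcal P^<(0)$. Summing (6) over $j$, we obtain $\nabla h_\beta(0)=0$ on $V$, where

$$\beta_k=1+\sum_{j\in\mathcal P^=}\lambda_{jk}>0,\qquad k\in\mathcal P^=.$$

The last assertion now follows from (5). □

**Remark 4.1.** Suppose that each equality constraint is itself faithfully convex on $R^n$. By Ref. 11, it can be written as

$$g^k(x)=p^k(A_kx+b^k)+c^kx+\gamma_k,$$

where $A_k$ is a matrix and $p^k$ is strictly convex. Then $V$ is the intersection of the null spaces of the $A_k$, and $\nabla g^k(x^*)=c^k$ on $V$. By (5), admissible weights $\beta$ give the cone $V$ exactly when

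$$\sum_{k\in\mathcal P^=}\beta_k(c^k)^t\in\sum_{k\in\mathcal P^=}\mathcal R(A_k^t),$$

where $\mathcal R$ denotes range. This recovers the criterion for the strongest conditions in Theorem 4.1 of Ref. 3. That paper allows for the possibility that the system has no admissible solution. Theorem 4.1 above shows that it always has one.
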